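# The Communication Cost of Learning Linear Dimensionality Reduction in Sensor Networks: A Dichotomy for Gaussian Measurements and Proportional Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor network can classify cheaply once every sensor knows which few linear features to transmit. We determine how much communication it takes to learn those features. A fixed number of sensors take independent standard Gaussian measurements in $D$ dimensions. The label depends, through an arbitrary known rule, on a fixed number of unknown linear features of each measurement. The training set has $KD$ samples for a large enough constant $K$, and local computation is unrestricted. We identify a critical error probability $e^*$, defined by two conditions on the rule. Every error above $e^*$ is attained by message passing with $O(D\log^2D)$ bits. Every error strictly between the Bayes error and $e^*$ costs $\Theta(D^2)$ bits, so no interactive protocol saves more than a constant factor over transmitting the quantized training set. For the parity of three halfspaces observed by three sensors, the Bayes error is zero and $e^*=1/2$. The result also identifies the sets of network links that must carry quadratic traffic.

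**Index Terms**—Communication complexity, linear dimensionality reduction, sensor networks, Stiefel manifold, supervised classification.

## I. INTRODUCTION

Sensors with high-dimensional measurements save power by sending a few linear features to a fusion center. The features must first be learned, from a training set whose coordinates are scattered over the network. Training therefore has a communication cost of its own.

Varshney and Willsky [1] learn one Stiefel manifold matrix per sensor, jointly with a classifier, by message passing. They ask whether this is cheaper than collecting the raw data. With $n$ samples reduced from $D$ to $d$ dimensions, an iteration costs $(2d+1)n$ numbers, against roughly $Dn$ for the raw data. About ten iterations suffice in their experiments, but there is no guarantee that few iterations find a good solution. The underlying question concerns all training procedures: when can a network learn its features with far less communication than the size of its data?

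In this paper, we answer that question for a fixed number of sensors with independent standard Gaussian measurements, when $n$ is a large constant multiple of $D$. The label may be any known function, noisy or not, of a fixed number of unknown linear features per sensor.

There are two cheap ways to find a new feature. A sensor can search its own data for a direction that is dependent on the label and the features already found. Two sensors can also run power iteration on a conditional cross-covariance. We prove that these two operations reach the best error available at subquadratic cost. Once both are exhausted, any constant improvement in error requires $\Omega(D^2)$ bits, regardless of the number of rounds, the form of the messages, and the computation at the nodes.

The difficulty in the lower bound is that a good set of features can be described and verified with $O(D)$ bits. Individual short transcripts can therefore be very informative. We show that a protocol cannot arrive at them: on the way it would have to pass through an intermediate level of information, and that level has exponentially small probability.

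### A. Relationship to Prior Work

For data split by coordinates, communication bounds are known for estimating and testing correlations [2], [3] and for regression [4]. Linear regression under privacy constraints is treated in [5]. Quadratic lower bounds are known for worst-case linear algebra and optimization [6], [7], and for problems in which the *samples* are split among machines or streamed [8]–[10]. In our setting each party sees every sample and may process all samples jointly. To our knowledge, neither a quadratic lower bound nor a classification of label rules has been published for this setting.

In centralized learning, Troiani et al. [11] classify the directions of a Gaussian multi-index model as trivial, easy, or hard for approximate message passing, conditioning repeatedly on directions already learned. See also [12]. Our closure conditions are modeled on theirs, with one essential difference: dependence of any order is cheap within a sensor, while only second-order dependence is cheap across sensors. The lower bounds in that line of work, and in [13], [14], concern first-order methods, low-degree polynomials, or matrix–vector queries. Ours places no restriction on the algorithm.

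Several ingredients of the proof are borrowed. Choosing a good term in a chain rule follows correlation rounding [15]. Flattening a posterior with a weak Gaussian observation comes from [16], [17]. Inequality (5) resembles the free energy of Thouless, Anderson, and Palmer [18]. Free-energy barriers are an established obstruction for local Markov chains [19]; here one is applied to the transcript of a protocol.

### B. Organization of Paper

Section II formulates the problem, states the results, and gives the training procedure. Section III proves the lower bound. Section IV treats tree-structured networks and examples. Section V concludes.

## II. TRAINING WITH LIMITED COMMUNICATION

### A. Formulation

Let $\mathcal V(D,d)=\{A\in\mathbb R^{D\times d}:A^TA=I\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for standard Gaussian measure in any dimension.

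Sensors $i=1,\dots,m$ measure independent vectors $x_i\sim N(0,I_D)$. The label $y\in\{\pm1\}$ satisfies
$$\Pr[y=+1\mid x_1,\dots,x_m]=\rho(z_1,\dots,z_m),\qquad z_i=A_i^Tx_i .$$
The *label rule* $\rho:\mathbb R^{md}\to[0,1]$ is measurable and known. The matrices $A_i\in\mathcal V(D,d)$ are unknown. We keep $m,d,\rho$ fixed as $D\to\infty$. There are $n$ independent training samples. Each sensor holds its own $n$ measurements, and the fusion center holds the labels.

To allow for links of unequal capacity, we partition the sensors into *clusters*. The basic case has one sensor per cluster. Nodes in a cluster may share everything. Between clusters, a protocol broadcasts one bit at a time, and the bits already sent determine who speaks next. Randomization is allowed, and cost is counted in the worst case. On a fixed connected network, broadcast and point-to-point costs differ by a constant factor.

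After training, sensor $i$ holds a matrix $\hat A_i$ with at most $d'$ orthonormal columns, computed from what its cluster knows. Here $d'\ge d$ is any fixed integer. The fusion center holds a decision function $\varphi$. The *error* is the probability that $y\ne\operatorname{sign}\varphi(\hat A_1^Tx_1,\dots,\hat A_m^Tx_m)$ on a fresh sample. The Bayes error is denoted $e_B$.

### B. Closed Families and the Critical Error

Let $U=(U_1,\dots,U_m)$ be a family of subspaces of $\mathbb R^d$. Orthonormal bases of $U_i$ and $U_i^\perp$ split $z_i$ into a *visible* part $\xi_i=F_i^Tx_i$ and a *hidden* part $\zeta_i=G_i^Tx_i$. Put $\omega=(y,\xi_1,\dots,\xi_m)$, and let $e(U)$ be the least error of a classifier based on $\xi_1,\dots,\xi_m$.

The family $U$ is *closed* if both of the following hold.

- **(C1)** For every cluster $a$, the vector $\zeta_a=(\zeta_i)_{i\in a}$ is independent of $\omega$.
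- **(C2)** For $i,i'$ in different clusters, $E[\zeta_i\zeta_{i'}^T\mid\omega]=0$ almost surely.

The family of full spaces is closed. The *critical error* is
$$e^*=\sup\{e(U):U\text{ closed}\}\ \ge\ e_B .$$
It depends only on the label rule and the partition.

**Theorem 1.** *For every $\epsilon>0$ there is a protocol that uses $O(D)$ samples, $O(D\log^2D)$ bits between clusters, and $O(D^2)$ bits within clusters, and has error at most $e^*+\epsilon$ with probability $1-o(1)$, uniformly in $A_1,\dots,A_m$. The constants may depend on $\rho$ and $\epsilon$.*

**Theorem 2.** *For every $\epsilon>0$ there is $c=c(m,d,d',\epsilon)>0$ such that the following holds for all large $D$ and $D\le n\le D^{1.01}$. Suppose a protocol sends at most*
$$cD^2(D/n)^{46}$$
*bits between clusters, and any number within clusters. Then for some $A_1,\dots,A_m$, its error is at least $e^*-\epsilon$ with probability at least $1-\exp(-cD(D/n)^7)$. This holds even if every sensor is given the labels.*

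We have not optimized the exponents of $D/n$.

**Corollary 1.** *Take one sensor per cluster and a target error $e>e_B$. Let $n=KD$, with $K$ a sufficiently large constant. The communication needed to reach error $e$ with probability at least $1/2$, for all $A_1,\dots,A_m$, is $O(D\log^2D)$ if $e>e^*$ and $\Theta(D^2)$ if $e<e^*$.*

*Proof.* Only the $O(D^2)$ bound remains. Apply Theorem 1 with all sensors in one cluster. Condition (C1) then makes all hidden features jointly independent of $\omega$, so every closed family has $e(U)=e_B$. ∎

### C. Message-Passing Procedure

We now prove Theorem 1. Call $U$ *learnable* if, for every $\eta>0$, some protocol within the resources of Theorem 1 gives each sensor a list of $O(1)$ Stiefel matrices, one of which is within $\eta$ of $F_i$, with probability $1-o(1)$. The zero family is learnable. We show that a learnable family that is not closed can be enlarged.

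First learn $U$ to an accuracy $\eta'$ chosen below. For each of the $O(1)$ tuples $(\hat F_i)$ of list entries, take $N$ fresh samples, where $N/D$ is a large constant. Broadcast the labels and the features $\hat F_i^Tx_i$, rounded to $O(\log D)$ bits. Call the result $\hat\omega$. For the accurate tuple, $E|\hat\omega-\omega|^2=O(\eta'^2)+o(1)$.

We analyze only that tuple, and stop any run that exceeds the stated resources or list size. It suffices to give one sensor $i$ a bounded list containing an arbitrarily good approximation to $G_iu$, for a fixed unit vector $u$. Appending each listed vector to each $\hat F_i$ and taking a nearest Stiefel matrix then learns a strictly larger family.

*Case 1: (C1) fails for cluster $a$.* Let $\mathrm{He}_k$ be the Hermite polynomials. The functions $\mathrm{He}_k(\langle u,\cdot\rangle)$ with $|u|=1$ span a dense subspace of $L^2(\gamma)$. Hence there are a bounded Lipschitz $\psi$ and $k\ge1$ for which
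$$T(u)=E[\psi(\omega)\mathrm{He}_k(\langle u,\zeta_a\rangle)]$$
is not identically zero on the unit sphere. Extend $T$ homogeneously with degree $k$. Changing the sign of $\psi$ if necessary, take a unit vector $u^*$ with $T(u^*)=T^*:=\max_{|u|=1}|T(u)|$. Choose $i\in a$ with $u_i^*\ne0$.

Let $F_a,\hat F_a,G_a$ be the block-diagonal matrices of the cluster. For a unit vector $b$ with $F_a^Tb=0$, integrating out the irrelevant coordinates gives
$$E[\psi(\omega)\mathrm{He}_k(\langle b,x_a\rangle)]=T(G_a^Tb).$$
The cluster rounds its measurements to multiples of $\eta'$ and collects the results $\hat x_a$ at sensor $i$. With a variable-length code, this takes $O(D^2)$ bits with probability $1-o(1)$. For a bounded Lipschitz approximation $\sigma$ to $\mathrm{He}_k$ in $L^2(\gamma)$, sensor $i$ evaluates
$$\Psi(b)=\frac1N\sum_{j=1}^N\psi(\hat\omega_j)\,\sigma(\langle b,\hat x_{a,j}\rangle)$$
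on the unit vectors satisfying $|\hat F_a^Tb|\le m\eta'$. These include $G_au^*$, and each is within $O(\eta')$ of a unit vector orthogonal to $F_a$.

Rounding changes $\Psi$ uniformly by $O(\eta')$, because the matrix of rounding errors has operator norm $O(\eta'\sqrt N)$ with probability $1-o(1)$. The uniform sampling error is $O(\sqrt{D/N})$, by symmetrization, contraction, and bounded differences [20]. Given $\delta>0$, we can therefore choose $\sigma$, and then $\eta'$ and $N/D$, so that
$$\sup_b|\Psi(b)-T(G_a^Tb)|\le\delta$$
with probability $1-o(1)$.

The set $\{b:\Psi(b)\ge T^*-\delta\}$ then contains $G_au^*$. All its elements satisfy $|G_a^Tb|^k\ge1-2\delta/T^*$. For small $\delta$, they lie within $\eta/4$ of the unit sphere in the range of $G_a$. A maximal $\eta$-separated subset thus has bounded size and contains a point within $\eta$ of $G_au^*$. Taking the $i$th blocks and dividing by $|u_i^*|$ gives the required list.

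*Case 2: (C2) fails for $i,i'$.* There is a bounded Lipschitz $\psi$ with $\Gamma=E[\psi(\omega)\zeta_i\zeta_{i'}^T]\ne0$. Let $k$ be the rank of $\Gamma$, and put
$$\Xi=(I-\hat F_i\hat F_i^T)\Big(\frac1N\sum_j\psi(\hat\omega_j)x_{i,j}x_{i',j}^T\Big)(I-\hat F_{i'}\hat F_{i'}^T).$$
With exact matrices and features, its mean is $G_i\Gamma G_{i'}^T$. Cauchy–Schwarz for the mean, and Bernstein's inequality over a net for the deviation, give
$$\|\Xi-G_i\Gamma G_{i'}^T\|=O(\eta'+\sqrt{D/N})$$
with probability $1-o(1)$. We may therefore assume that $\Xi\Xi^T$ has $k$ eigenvalues above a constant $\lambda_0>0$ and all others below $\lambda_0/2$. By the Davis–Kahan theorem, its leading eigenspace approximates the range of $G_i\Gamma$ as closely as we wish.

Sensor $i$ draws a Gaussian $D\times k$ matrix $Y$. The two sensors compute $(\Xi\Xi^T)^lY$ with $l=\lceil3\log_2D\rceil$. Each multiplication by $\Xi$ or $\Xi^T$ requires one sensor to send $k$ linear features per sample.

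With probability $1-o(1)$, we have $\|Y\|\le D$, and the component of $Y$ in the leading eigenspace has least singular value at least $1/D$. Every unit vector in that eigenspace is then within $D^22^{-l}\le1/D$ of $(\Xi\Xi^T)^lYv$, for some $v$ with $|v|\le D\lambda_0^{-l}$. All magnitudes and error amplification factors are $D^{O(1)}$, so $O(\log D)$ bits per number preserve this approximation up to $o(1)$. The cost is $O(D\log^2D)$ bits. A net of the unit sphere of the computed column space is the required list.

After at most $md$ enlargements, we obtain a closed learnable family $U$, and $e(U)\le e^*$. Choose a classifier on its visible features that is constant on the cells of a finite rectangular grid and has error at most $e(U)+\epsilon/3$. Cell boundaries have Gaussian measure zero, so a sufficiently accurate tuple increases the error by at most $\epsilon/3$. The fusion center tests all tuples on $D$ fresh samples and announces the best. Hoeffding's inequality completes the proof of Theorem 1. ∎

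## III. QUADRATIC LOWER BOUND

In this section we prove Theorem 2. Implied constants depend only on $m$ and $d$ unless stated otherwise. We write $\mathrm{KL}(Y\|Q\mid S)$ for the expected relative entropy of the conditional law of $Y$ given $S$, with respect to $Q$. We use the variational inequality $\mathrm{KL}(P\|Q)\ge E_Pf-\log E_Qe^f$.

### A. Reduction and Preliminaries

Fix a closed family $U$ with $e(U)\ge e^*-\epsilon/2$. Let the columns of $F_i$ be coordinate vectors among the first $d$ coordinates. Draw the $G_i$ independently and uniformly in the remaining coordinates.

Reveal to all nodes the labels, the first $d$ coordinates of every training measurement, and all random coins. We condition on this information. To shorten notation, rename $D-d$ as $D$. Put $K=n/D$, so that $1\le K\le2D^{0.01}$.

Let $X_i\in\mathbb R^{n\times D}$ be the remaining data of sensor $i$. For a cluster $a$, let $X_a$ be the concatenation of its $X_i$. Let $G_a$ be block diagonal, with prior $\nu_a$, and put $Z_a=X_aG_a$ and $Z=(Z_a)_a$.

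Relative to $\bigotimes_a(\gamma\otimes\nu_a)$, the conditional law of $(X_a,G_a)_a$ has the bounded density
$$L(Z)=\prod_{j=1}^n\frac{\Pr[y_j\mid\xi_j,\zeta_j]}{\Pr[y_j\mid\xi_j]},$$
where $\zeta_j$ is row $j$ of $Z$. Under $L\gamma$ the rows are independent. By (C1), each $Z_a$ has law $\gamma$. By (C1) and (C2), the entries in each row are standard normal and uncorrelated.

**Lemma 1.** *Let $G\sim\nu_a$ and $\kappa=\sqrt D-\sqrt d$, with $D$ large.*

1. *For every matrix $\Theta$, $E e^{\langle\Theta,G\rangle}\le e^{|\Theta|^2/(2\kappa^2)}$.*
2. *Let $V$ be a direct sum of subspaces of the sensors' coordinate spaces, with $\dim V\le D/8$ and orthogonal projection $P_V$. Then $E\det(I-G^TP_VG)^{-D/4}\le e^{O(\dim V)}$.*
3. *There is $c_0\ge1$ such that, with $\beta(x)=1+c_0\min(|x|,1)$, every vector $\zeta$ of at most $md$ uncorrelated standard normal entries satisfies*
$$\log Ee^{\langle\theta,\zeta\rangle}\le\tfrac12\sum_l\theta_l^2\beta(\theta_l).$$

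*Proof.* The first two statements factor over sensors, so consider one sensor.

A Gaussian matrix has polar decomposition $GY$, with $G$ uniform and independent of $Y$. By invariance, $EY$ is a multiple of the identity. The multiple is at least the expected least singular value, which is at least $\kappa$ [20]. Jensen's inequality gives statement 1.

Let $v=\dim V$. By Wilks' formula [21], the determinant is a product of independent $\mathrm{Beta}((D-v-l+1)/2,\,v/2)$ variables, one for each column $l$. For parameters $(p,b)$, the moment of order $-D/4$ is
$$\frac{\Gamma(p-D/4)\,\Gamma(p+b)}{\Gamma(p-D/4+b)\,\Gamma(p)}\le\Big(\frac{p+b}{p-D/4-1}\Big)^b\le4^b .$$
This gives statement 2.

For statement 3, let $b=\max_l|\theta_l|$. If $b\le1$, Taylor's formula and Hölder's inequality give $Ee^{\langle\theta,\zeta\rangle}\le1+|\theta|^2/2+O(b^3)$. If $b>1$, Hölder's inequality bounds the logarithm by $md|\theta|^2/2=O(b^2)$. ∎

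Put $\eta=1/(4+4c_0)$ and $\lambda=\eta/(9K)$. Call $X_a$ *regular* if, for every $i\in a$,
$$\|X_i\|^2\le9n,\qquad \|(X_i)_T\|^2\le(1+\eta)D\quad\text{for every set $T$ of at most $c_1D/K$ rows.}\tag{1}$$
A $p\times D$ Gaussian matrix has norm above $\sqrt p+\sqrt D+x$ with probability at most $e^{-x^2/2}$ [20]. The logarithm of the number of sets $T$ is at most $c_1D(2+\log(1/c_1))$. For a small constant $c_1$, all clusters are therefore regular with probability $1-e^{-\Omega(D)}$.

Let $\tau>0$ be a sufficiently small constant, take $D$ large depending on $\tau$, and set
$$t=\tau K^{-6}D,\qquad B=\tau^{12}K^{-46}D^2,\qquad \Delta=\sqrt\tau\,t/K,$$
$$s_0=\tau^2K^{-7}D,\qquad r=\lceil\tau^{10}K^{-39}D\rceil .$$
Substitution, using $K^{71}=o(D)$, shows that
$$\frac Br+s_0+n\Big(\frac r{s_0}\Big)^{1/4}+\frac n{r^{1/4}}+n\Big(\frac tD\Big)^{3/2}+DK^5\Big(\frac tD\Big)^2=O(\Delta).\tag{2}$$

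Call a probability density $f_a$ relative to $\gamma$ *admissible* if it is supported on regular matrices and $f_a\le e^B$. Let $g_a$ be the density, relative to $\gamma$, of $X_aG_a$ when $X_a\sim f_a\gamma$ and $G_a\sim\nu_a$ are independent. Later, $f_a$ will describe the effect of a transcript on cluster $a$.

### B. An Entropy Inequality for One Cluster

The next lemma bounds the information about the hidden features by the cost $R$ of a change of measure, plus the effect of a conditional mean. The budget $B$, although quadratic in $D$, enters only the error term. We omit the cluster index.

**Lemma 2.** *Let $f$ be admissible. Suppose $(X,G)$ has density $f(X)h(XG)$ relative to $\gamma\otimes\nu$, where $h\le e^{2mt}$ and $gh\le e^{(2m+2)t}$. Put $Z=XG$ and $R=E\log h(Z)$.*

*Using additional randomness, one can construct from $(X,G)$ a variable $S$, an $S$-measurable matrix $W$, and a block-diagonal matrix $M$ with the following properties. With $\bar Z=XM$, the norms of $Z,\bar Z,W$ are $O(\sqrt n)$, and*
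$$E[Z\mid X,M]=\bar Z,\qquad E|M|^4=O(t^2/D^2),\tag{3}$$
$$\sqrt n\,E|W-\bar Z|=O(\Delta),\tag{4}$$
$$\mathrm{KL}(Z\|\gamma\mid S)\le R+\tfrac12E\big[|\bar Z|^2-D|M|^2\big]+O(\Delta).\tag{5}$$

*Proof. Step 1: flatten the posterior.* Let $H$ be $\sqrt s\,G$ plus an independent standard Gaussian matrix. The derivative in $s$ of $E|G-E[G\mid X,H]|^2$ is $-E|\mathrm{Cov}(G\mid X,H)|^2$, where the covariance is that of the vectorized matrix [22]. The mean square error is $O(1)$, so we may fix $s\le s_0$ with
$$E|\mathrm{Cov}(G\mid X,H)|^2=O(1/s_0).\tag{6}$$
Put $M=E[G\mid X,H]$. This gives the first part of (3).

The number $R\in[0,2mt]$ is the relative entropy of $(X,G)$ with respect to $f\gamma\otimes\nu$. Also $I(G;H\mid X)=O(s_0)$. Hence
$$\mathrm{KL}(G\|\nu\mid X,H)\le R+O(s_0).$$

*Step 2: spread the budget over many copies.* Given $(X,H)$, draw copies $G^1,\dots,G^r$ of $G$, independent of each other and of $G$. By convexity, the relative entropy of $(X,G^1,\dots,G^r)$ with respect to $\gamma\otimes\nu^{\otimes r}$ is at most
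$$B+2mt+r(R+O(s_0)).\tag{7}$$

Let $Q_k=(G^l,XG^l)_{l\le k}$, and let $V$ be the span of the columns of $G^1,\dots,G^k$. Put
$$S=(Q_k,G),\qquad W=XP_VG,\qquad q=G^TP_VG .$$
The matrix $W$ is determined by $S$. Under the product reference law, $XG$ given $S$ has the Gaussian law $\mathcal N_{W,q}$, with mean $W$ and independent rows of covariance $I-q$.

Apply data processing and the chain rule to $Q_r$. In each term, exchangeability lets us replace $G^{k+1}$ by $G$. We find that the nonnegative quantities
$$\mathrm{KL}(G\|\nu\mid Q_k)+\mathrm{KL}(Z\|\mathcal N_{W,q}\mid S),\qquad 0\le k<r,$$
have sum at most (7). We can therefore fix $k\in[\sqrt r,r)$ such that
$$\mathrm{KL}(G\|\nu\mid Q_k)+\mathrm{KL}(Z\|\mathcal N_{W,q}\mid S)\le R+O(B/r+s_0+t/\sqrt r)=R+O(\Delta).\tag{8}$$

Let $\bar G=k^{-1}\sum_{l\le k}G^l$. Then $E\langle\bar G,G\rangle=E|M|^2$ and $E|\bar G|^2=E|M|^2+O(1/k)$. The variational inequality with test function $\kappa^2\langle\bar G,\cdot\rangle$, together with Lemma 1, gives
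$$\mathrm{KL}(G\|\nu\mid Q_k)\ge\tfrac D2E|M|^2-O(\sqrt D+D/k)\ge\tfrac D2E|M|^2-O(\Delta).\tag{9}$$

Given $(X,H)$, the space $V$ is independent of $G-M$ and has dimension $O(r)$. By (6) and Cauchy–Schwarz, $E|P_V(G-M)|^2=O(\sqrt{r/s_0})$. The columns of $\bar G$ lie in $V$, so $E|M-P_VM|^2\le E|M-\bar G|^2=O(1/k)$. These two bounds, (1), and (2) prove (4). The asserted norm bounds follow from (1).

*Step 3: moment bounds.* Consider a second law under which $X\sim f\gamma$, $G\sim\nu$, and $H\sim\gamma$ are independent, while $M$ and the copies are generated from $(X,H)$ as before. The actual law has density
$$h(Z)\exp\big(\sqrt s\langle G,H\rangle-s|G|^2/2\big)$$
relative to it, with $L^2$ norm $e^{O(t)}$. Thus, if $Y\ge0$ and $e^Y$ has mean $e^{O(t)}$ under the second law, Cauchy–Schwarz gives $Ee^{Y/2}\le e^{O(t)}$ under the actual law. In particular, $EY^2=O(t^2)$.

Under the second law, $G$ is independent of $(M,V)$. Put $\ell=-\log\det(I-q)$. By Lemma 1, the observation applies to $Y=D\ell/4$ and to $Y=\kappa^2\langle M/|M|,G\rangle^2/4$, with $0/0=0$.

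The first choice gives $E\ell^2=O(t^2/D^2)$. The second completes (3) by Jensen's inequality, since $E[\langle M/|M|,G\rangle\mid X,H]=|M|$. Finally, $Z$ has density $gh\le e^{O(t)}$, so Bernstein's inequality gives $E|Z^TZ-nI|^2=O(nt)$.

*Step 4: change the reference measure.* Since $(I-q)^{-1}\succeq I+q$,
$$\log\frac{d\mathcal N_{W,q}}{d\gamma}(Z)\le\langle W,Z\rangle-\tfrac12|W|^2+\tfrac n2(\ell-\operatorname{tr}q)+\tfrac12\operatorname{tr}\big[q(nI-Z^TZ)\big]+\operatorname{tr}\big[qW^TZ\big].$$
We have $\operatorname{tr}q\le\ell$, $\ell-\operatorname{tr}q\le\ell^2/2$, and $|W|^2\le9n\ell$. By Step 3, the last three terms contribute $O(n(t/D)^{3/2})=O(\Delta)$ in expectation. By (3) and (4), the first two have expectation $\frac12E|\bar Z|^2+O(\Delta)$. Adding this estimate to (8) and using (9) proves (5). ∎

### C. The Barrier

We now combine the clusters. This is where condition (C2) is used.

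**Lemma 3.** *Let every $f_a$ be admissible, fix a cluster $a_0$, and let*
$$\mathcal E=\{Z:\ g_{a_0}(Z_{a_0})\ge e^t,\ \ g_a(Z_a)\le e^{2t}\text{ for all }a\}.$$
*For sufficiently small $\tau$ and large $D$,*
$$\Lambda:=\int_{\mathcal E}L\prod_ag_a\,d\gamma\le e^{-\lambda t/2}.$$

*Proof.* We may assume $\Lambda\ge e^{-t}$. Give $(X_a,G_a)_a$ the law with density
$$\Lambda^{-1}\,1_{\mathcal E}(Z)\,L(Z)\prod_af_a(X_a).$$
Its marginal on cluster $a$ has density $f_a(X_a)h_a(Z_a)$. Integrating $L$ over the other clusters gives $1$, by (C1). Hence $h_a\le\Lambda^{-1}e^{2(m-1)t}\le e^{2mt}$. Moreover, $h_a$ vanishes where $g_a>e^{2t}$.

Apply Lemma 2 to each cluster, using independent additional randomness. Symbols without a cluster index now denote the collections over all clusters.

Let $\mathcal T$ be the relative entropy of the joint law of $(X_a,G_a)_a$ with respect to the product of its marginals. Computing its relative entropy with respect to $\bigotimes_a(f_a\gamma\otimes\nu_a)$ in two ways gives
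$$E\log L-\log\Lambda=\mathcal T+\sum_aR_a .$$
Data processing and the chain rule give
$$\mathcal T\ge\mathrm{KL}(Z\|\gamma\mid S)-\sum_a\mathrm{KL}(Z_a\|\gamma\mid S_a).$$
With $J=\mathrm{KL}(Z\|L\gamma\mid S)$, inequality (5) therefore yields
$$\log\Lambda\le-J+\tfrac12E\big[|\bar Z|^2-D|M|^2\big]+O(\Delta).\tag{10}$$

We bound $J$ from below in two ways. Under $L\gamma$, the matrix $Z_{a_0}$ is standard Gaussian, so Markov's inequality gives $L\gamma(\mathcal E)\le e^{-t}$. Our law is supported on $\mathcal E$, and thus
$$J\ge t.\tag{11}$$

For the second bound, let $\chi(x)=x/\beta(x)$, applied entrywise. This function is 1-Lipschitz and satisfies $\chi(x)^2\beta(\chi(x))\le x\chi(x)$. Use the variational inequality with the $S$-measurable matrix $\chi(W)$, and apply statement 3 of Lemma 1 to each row:
$$J\ge E\big[\langle\chi(W),Z\rangle-\tfrac12\langle\chi(W),W\rangle\big]\ge\tfrac12E\langle\chi(\bar Z),\bar Z\rangle-O(\Delta).\tag{12}$$
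The last step uses (4) and then (3), separately for each cluster.

Insert $\lambda$ times (11) and $1-\lambda$ times (12) into (10). This gives
$$\log\Lambda\le-\lambda t+\tfrac12E\sum_u\Phi(u)+O(\Delta).$$
Here $u$ ranges over the columns of $M$. For a column belonging to sensor $i$, we write $v=X_iu$ and
$$\Phi(u)=\sum_{j=1}^nv_j^2\Big(1-\frac1{\beta(v_j)}\Big)+\lambda|v|^2-D|u|^2 .$$

Put $\theta=\eta/(9c_0K)$. By (1), the entries with $|v_j|\le\theta$ contribute at most $c_0\theta|v|^2\le\eta D|u|^2$ to the sum. Also $\lambda|v|^2\le\eta D|u|^2$.

At most $9n|u|^2/\theta^2$ entries have $|v_j|>\theta$. If $|u|^2\le c_2K^{-4}$ for a suitable constant $c_2$, this number is at most $c_1D/K$. By (1), those entries then contribute at most
$$(1-4\eta)(1+\eta)D|u|^2\le(1-3\eta)D|u|^2,$$
so $\Phi(u)\le0$. If instead $|u|^2>c_2K^{-4}$, then $\Phi(u)\le18n|u|^2=O(DK^5|u|^4)$.

By (3) and (2), we conclude that
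$$\log\Lambda\le-\lambda t+O(\Delta)=-\lambda t\,\big(1-O(\sqrt\tau)\big).$$
This proves the lemma for small $\tau$. ∎

### D. Proof of Theorem 2

Suppose the protocol sends exactly $C\le B/2$ bits, padding if necessary. Flip each transmitted bit independently with probability $e^{-t}$. This changes the probability of any event by at most $Ce^{-t}$.

Given the data, the probability of a transcript prefix $\pi$ factors as $\prod_ap_a^\pi(X_a)$. Define
$$w_a^\pi=E_\gamma[p_a^\pi1_{\rm regular}],\qquad f_a^\pi=\frac{p_a^\pi1_{\rm regular}}{w_a^\pi},\qquad w^\pi=\prod_aw_a^\pi ,$$
and let $g_a^\pi$ correspond to $f_a^\pi$. The weights $w^\pi$ of prefixes of a given length sum to at most one. For every measurable set $\mathcal E$,
$$\Pr[\text{all data regular, prefix }\pi,\ Z\in\mathcal E]=w^\pi\int_{\mathcal E}L\prod_ag_a^\pi\,d\gamma .\tag{13}$$

Follow $\max_a\log g_a^\pi(Z_a)$ along the execution. It starts below $1$. Each bit increases it by at most $t$, because the conditional probability of either bit value lies in $[e^{-t},1]$. If it ever reaches $t$, then at the first such time $Z$ lies in one of the sets of Lemma 3.

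There are fewer than $2^{C+1}$ prefixes, and the integral in Lemma 3 is always at most $e^{2mt}$. Prefixes with $w^\pi<2^{-C}e^{-(2m+1)t}$ therefore contribute probability at most $2me^{-t}$. For every other prefix, $f_a^\pi\le1/w^\pi\le e^B$, so Lemma 3 applies. By (13), the probability that the data are regular and level $t$ is reached is at most
$$2me^{-t}+m(C+1)e^{-\lambda t/2}.\tag{14}$$

It remains to show that an execution that stays below level $t$ finds no hidden direction. Delete the first $d$ rows of $\hat A_i$, and let $O_i$ be an orthonormal basis of the resulting column space. For a fixed final transcript, $O_i$ is a function of $X_a$, where $a$ is the cluster of $i$.

Below level $t$, the factors $g_{a'}^\pi$ with $a'\ne a$ have product at most $e^{mt}$. Integrating $L$ over those clusters gives $1$. What remains is the law $f_a^\pi\gamma\otimes\nu_a$, under which $G_i$ is independent of $O_i$. Sum over final transcripts and apply Lemma 1 to each entry of $O_i^TG_i$. For $\delta>0$, this gives
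$$\Pr[\text{regular, level $t$ not reached, }|O_i^TG_i|>\delta]\le2dd'\exp\Big(mt-\frac{\kappa^2\delta^2}{2dd'}\Big).\tag{15}$$

Suppose $|O_i^TG_i|\le\delta$ for all $i$. For a fresh sample, give the classifier the first $d$ coordinates of every measurement and the features defined by the $O_i$. These determine all of the $\hat A_i^Tx_i$. The features defined by the $O_i$ and the hidden features are jointly Gaussian, with cross-covariance $O(\delta)$, and are independent of the first $d$ coordinates.

By Pinsker's inequality, their law is within total variation $O(\delta)$ of the law in which the two groups are independent. Under that law, the least error is $e(U)$. Every decision function therefore has error at least $e(U)-O(\delta)\ge e^*-\epsilon$, for small $\delta$.

Fix this $\delta$, and then take $\tau$ small enough for Lemma 3 and for (15) to be exponentially small in $D$. Add (14), (15) for each sensor, and the probabilities of a flipped bit and of irregular data. The total is at most $\exp(-cDK^{-7})$ for a suitable $c>0$. This bounds the average over the prior, so it also holds for some fixed $A_1,\dots,A_m$. Since $B=\tau^{12}D^2K^{-46}$, Theorem 2 follows. ∎

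## IV. NETWORKS AND EXAMPLES

### A. Tree-Structured Networks

In the architecture of [1], each sensor applies a linear map to its own measurement and its children's messages. The statistic at the fusion center is then a function of a bounded number of linear features per sensor, so Theorem 2 applies. Conversely, the classifier of Theorem 1 is realized in that architecture by passing concatenated features toward the root.

Choose any set of links, and take the components left after deleting them as clusters. Let $e^*$ be the critical error of this partition, and let $n=KD$ with $K$ a large constant. Any error above $e^*$ is attainable with $O(D\log^2D)$ bits on the chosen links. Any error below $e^*$ forces $\Omega(D^2)$ bits across them, however much the other links carry.

The bound also limits iterative training. With one sensor per cluster, a procedure that sends $O(n)$ numbers of $b$ bits per iteration needs $\Omega(D/b)$ iterations to reach a fixed error below $e^*$. This covers the coordinate descent of [1], with any loss function and regularizer.

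### B. Illustrative Examples

Take $d=1$ and one sensor per cluster. Each rule below has $e_B=0$. Let $\theta_0$ be the median of $|z_2|$.

| Label | $e^*$ | Bits needed for small constant error |
|---|---|---|
| $\operatorname{sign}(z_1^2+2z_2^2-1)$ | $0$ | $O(D\log^2D)$ |
| $\operatorname{sign}(z_1z_2)$ | $0$ | $O(D\log^2D)$ |
| $\operatorname{sign}(z_1z_2z_3)$ | $1/2$ | $\Theta(D^2)$ |
| $\operatorname{sign}(z_1(z_2^2-\theta_0^2))$ | $1/2$ | $\Theta(D^2)$ |

The first rule is an ellipse, as in the example of [1]. Each feature is dependent on the label, so only the full family satisfies (C1).

For the second rule, the zero family violates (C2), since $E[z_1z_2\mid y]=2y/\pi$. A family with exactly one visible feature violates (C1).

For the third rule, every proper subset of the three features is independent of the label. The zero family is therefore closed for every partition that separates some of the three sensors. In a tree, *each* link that separates them must carry $\Omega(D^2)$ bits before the classifier beats guessing by a constant.

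For the fourth rule, each feature is independent of the label, and the symmetry $z_2\mapsto-z_2$ gives (C2) for the zero family. Two sensors thus suffice for quadratic cost.

### C. Stability and the Role of the Sample Size

At a fixed ratio $K=n/D$, the cancellations in (C1) and (C2) need not be exact. Suppose $\rho$ is bounded away from $0$ and $1$, and $\|\rho'-\rho\|_{L^1(\gamma)}\le\delta$. The relative entropy of the training set under $\rho'$, with respect to its law under $\rho$, is $O(n\delta)$. An event of probability $e^{-\Omega(D)}$ under $\rho$ then has probability $O(\delta)+o(1)$ under $\rho'$, with constants depending on $K$, $\epsilon$, and $\rho$. The error of any classifier changes by at most $\delta$. For small $\delta$, reaching error below $e^*(\rho)-2\epsilon$ under $\rho'$ with probability $1/2$ therefore still costs $\Omega(D^2)$ bits.

Some restriction on $n$ is necessary for a quadratic bound. The following protocol adapts tensor unfolding [23].

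**Proposition 1.** *For the fourth rule above and any $0<b<1/2$, every fixed positive error is attainable, with probability $1-o(1)$, using $O(D^{3/2+b})$ samples and $O(D^{3/2+b}\log D)$ bits.*

*Proof.* Put $\Phi_1=x_1$, $\Phi_2=x_2x_2^T-I$, $T_1=A_1$, and $T_2=A_2A_2^T$. Then $E[y\,\Phi_1\otimes\Phi_2]=c\,T_1\otimes T_2$ for a constant $c>0$. Let $N=\lceil D^{3/2+b}\rceil$.

Sensor $i$, holding a unit vector or matrix $u$, sends $y\langle u,\Phi_i\rangle$ for $N$ fresh samples, with $O(\log D)$ bits each. The other sensor $i'$ averages these numbers times $\Phi_{i'}$ and normalizes. Before normalization, the result is $c\langle u,T_i\rangle T_{i'}$ plus noise. The noise has mean square $O(D^{i'}/N)$ in total and $O(1/N)$ along $T_{i'}$.

Let $\alpha=|\langle u,T_i\rangle|$, and suppose $\alpha\ge N^{-1/2}\log^2D$. By Chebyshev's inequality, with probability $1-o(1)$ the component along $T_{i'}$ is at least $\Omega(\alpha\sqrt{N/D^{i'}}/\log D)$ times the orthogonal component.

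A random start at sensor 1 has $\alpha\ge D^{-1/2}/\log D$ with probability $1-o(1)$. The condition on $\alpha$ then holds at every step, and each round trip multiplies the overlap at sensor 1 by $\Omega(D^b/\log^2D)$ until it saturates. After $O(1/b)$ round trips, sensor 1 knows $\pm A_1$ to accuracy $o(1)$. Case 1 and the selection step of Section II-C finish the training. ∎

## V. CONCLUSION

For a fixed network with independent standard Gaussian measurements, a known label rule, and a large enough proportional sample size, we have determined the best error attainable with subquadratic training communication. Local search and pairwise message passing approach that error with nearly linear communication. Any constant improvement on it costs, up to a constant factor, as much as pooling the quantized data.

Three questions remain. The local search in Theorem 1 is not computationally efficient in general, so a joint limit on bits and computation may give a different critical error. Correlated and non-Gaussian measurements are not covered. Finally, Proposition 1 shows that additional samples can replace communication, and the full tradeoff between the two is open.

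## REFERENCES

[1] K. R. Varshney and A. S. Willsky, "Linear dimensionality reduction for margin-based classification: High-dimensional data and sensor networks," *IEEE Trans. Signal Process.*, vol. 59, no. 6, 2011.

[2] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[3] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

[4] "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417, 2026.

[5] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[6] J. I. Chu and G. Schnitger, "The communication complexity of several problems in matrix computation," *J. Complexity*, vol. 7, 1991.

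[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[8] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[9] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[10] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, vol. 52, 2024.

[11] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala, "Fundamental computational limits of weak learnability in high-dimensional multi-index models," arXiv:2405.15480, 2024.

[12] A. Damian, J. D. Lee, and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

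[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[14] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] D. J. Thouless, P. W. Anderson, and R. G. Palmer, "Solution of 'Solvable model of a spin glass'," *Philos. Mag.*, vol. 35, 1977.

[19] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

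[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018; and "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[21] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[22] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[23] E. Richard and A. Montanari, "A statistical model for tensor PCA," in *Proc. NeurIPS*, 2014.
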